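# THE CONVERGENCE BALL OF THE INEXACT NEWTON-LIKE METHOD: PATH LENGTHS AND THE RITT CONSTANT

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the local convergence of the inexact Newton-like method in a real Banach space under a center Lipschitz condition with nondecreasing average. The radii of Argyros and George depend on the iteration operators through a quotient $a_1/(1-a_2)$ of norm bounds. We replace this quotient by a path length, which is never larger and is finite whenever the joint spectral radius is less than one. If the approximate derivative is also center Lipschitz, we obtain a radius in terms of the Ritt constant and the power bound of the iteration operator at the solution. For iteration operators of norm at most one, both radii are optimal up to absolute factors, for each stable set of operators and each stable operator, respectively. Beyond these factors, the iterates for some admissible equation leave the domain.

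*Key words:* inexact Newton-like method, Banach space, convergence ball, center Lipschitz condition, Ritt operator.

## 1. Introduction

Let $X\neq\{0\}$ and $Y$ be real Banach spaces, and let $U(x,r)$ denote an open ball. We consider the equation
$$F(x)=0,\tag{1.1}$$
where $F:U(x^*,\bar r)\to Y$ is Fréchet differentiable, $F(x^*)=0$, and $F'(x^*)$ has a bounded inverse. The inexact Newton-like method (INLM) is
$$x_{n+1}=x_n-A_n^{-1}F(x_n),\tag{1.2}$$
with invertible operators $A_n$, typically $A_n=A(x_n)$. We say that it *converges on* $U(x^*,r)$ if, for every $x_0$ in this ball, the iterates stay in the domain of $F$ and tend to $x^*$.

Put $\rho(x)=\|x-x^*\|$. Throughout we assume the center Lipschitz condition
$$\|F'(x^*)^{-1}(F'(x)-F'(x^*))\|\le\omega(\rho(x)),\qquad \omega(t)=\int_0^tL_0(u)\,du,\tag{1.3}$$
with $\bar r$ chosen so that $\omega(\bar r)<1$. The radius Lipschitz condition of Wang [15],
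$$\|F'(x^*)^{-1}(F'(x)-F'(x^*+\theta(x-x^*)))\|\le\int_{\theta\rho(x)}^{\rho(x)}L(u)\,du,\qquad 0\le\theta\le1,\tag{1.4}$$
is optional, and we put $L=\infty$ when it is not assumed. Both $L_0$ and $L$ are positive and nondecreasing on $(0,\bar r]$. Define
$$E(t)=\frac1{1-\omega(t)}\min\Big\{\int_0^tL(u)u\,du,\ \int_0^tL_0(u)(2t-u)\,du\Big\}.$$

Improving on [3, 4], Argyros and George [1, Theorems 2.1 and 2.2] proved convergence on $U(x^*,r)$ if
$$\|A(x)^{-1}F'(x)\|\le a_1,\qquad\|I-A(x)^{-1}F'(x)\|\le a_2<1,\qquad\frac{a_1}{1-a_2}E(r)\le r.\tag{1.5}$$
The majorant analysis of Ferreira and Gonçalves [5] uses the same two norm bounds. For fixed $a_1$, these radii tend to zero as $a_2\to1$. Ostrowski's theorem [13] needs only a spectral condition, but gives no radius. We ask which property of the *iteration operators* $H_n=I-A_n^{-1}F'(x_n)$ determines the size of the convergence ball.

Call a nonempty bounded set $\mathcal H$ of operators on $X$ *stable* if
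$$\theta_m:=\sup\{\|T_1\cdots T_m\|:T_i\in\mathcal H\}<1$$
for some $m$, that is, if its joint spectral radius is less than one. Then $\theta_m\to0$ geometrically. A *path* is a finite sequence $\varphi_0,\dots,\varphi_n\in X^*$, $n\ge0$, with $\|\varphi_0\|\le1$ and $\varphi_k=\varphi_{k-1}T_k$, $T_k\in\mathcal H$. Its length is $\ell=\sum_{k=1}^n\|\varphi_k-\varphi_{k-1}\|$. For $s,t\ge0$ put
$$\Phi(s,t)=\sup_{\text{paths}}\big(s\|\varphi_n\|+t\ell\big),\qquad\Gamma=\Gamma(\mathcal H)=\Phi(0,1).$$
Stability implies that $\Phi$ is finite and $\Gamma\ge1$. An operator $H$ is stable if $\{H\}$ is, and its *Ritt constant* (cf. [12]) is
$$M=M(H)=\max\Big\{1,\ \sup_{n\ge1}n\|H^{n-1}(I-H)\|\Big\}.$$

Fix $X$, $L_0$ and $\bar r$. Let $r_1(\mathcal H)$ be the supremum of the $r\le\bar r$ such that (INLM) converges on $U(x^*,r)$ for all $F$ satisfying (1.3) and all $A(\cdot)$ with $I-A(x)^{-1}F'(x)\in\mathcal H$ for every $x$. Define $r_2(H)$ in the same way, using instead all $A(\cdot)$ with
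$$I-A(x^*)^{-1}F'(x^*)=H,\qquad\|F'(x^*)^{-1}(A(x)-A(x^*))\|\le\omega(\rho(x)).\tag{1.6}$$
Finally, let
$$\tau(\gamma)=\max\{t\le\bar r:\gamma\,\omega(t)\le1\}.$$

Theorem 2.1 below contains the two theorems of [1] and applies to every stable set. Theorems 2.4 and 2.5 show that, for stable $\mathcal H$ and $H$ with all operators of norm at most one,
$$r_1(\mathcal H)\asymp\tau(\Gamma(\mathcal H)),\qquad r_2(H)\asymp\tau(M(H)),$$
with absolute constants. The gain over (1.5) can be arbitrarily large. For example, under (1.6) with $H$ self-adjoint and $0\le H\le a_2I$ on a Hilbert space, the radius does not depend on $a_2<1$.

Several ingredients come from other fields. Lengths of trajectories are studied in [8, 14], and for one operator $\Gamma$ is essentially the $\ell_\infty$-maximal regularity constant of Kalton and Portal [10]. Weighted Hölder norms are a standard tool for fully nonlinear parabolic equations [11] and their discretizations [7]. Lemma 1.3 is an estimate of that kind. We prove it in full because we need a constant linear in $M$.

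In the proofs we translate and multiply by $F'(x^*)^{-1}$, so that $x^*=0$, $Y=X$ and $F'(0)=I$. Since $\omega$ is convex, $\omega(ct)\le c\,\omega(t)$ for $0\le c\le1$. Moreover, if $\tau=\tau(\gamma)<\bar r$ and $\lambda=1/(\gamma\tau)=\omega(\tau)/\tau$, then
$$L_0(t)\ge\lambda,\qquad\lambda t\le\omega(t)<1\qquad(\tau\le t\le\bar r).\tag{1.7}$$

We need five auxiliary lemmas. The first is contained in the proofs in [1].

**Lemma 1.1.** *The function $E(t)/t^2$ is nondecreasing. For $x\in U(x^*,\bar r)$, the operator $F'(x)$ is invertible and $\|x-x^*-F'(x)^{-1}F(x)\|\le E(\rho(x))$.*

*Proof.* Monotonicity follows by substituting $u=\theta t$. For $t=\|x\|$, the Banach lemma gives $\|F'(x)^{-1}\|\le(1-\omega(t))^{-1}$, and
$$x-F'(x)^{-1}F(x)=F'(x)^{-1}\int_0^1(F'(x)-F'(\theta x))x\,d\theta.$$
The integrand is bounded in norm by both $t\int_{\theta t}^tL$ and $t(\omega(t)+\omega(\theta t))$. Integration gives the two terms in $E$. $\square$

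**Lemma 1.2.** *If $\|I-T\|\le a_1$ and $\|T\|\le a_2<1$ for all $T\in\mathcal H$, then*
$$\Phi(s,t)\le\max\Big\{s,\frac{a_1t}{1-a_2}\Big\},\qquad\Gamma\le\frac{a_1}{1-a_2}.$$
*If $H$ is stable and $\|H\|\le1$, then $M(H)\le\Gamma(\{H\})$.*

*Proof.* In the first case every path has $\|\varphi_n\|\le a_2^n$ and $\ell\le a_1(1-a_2^n)/(1-a_2)$. In the second case the step lengths $\|\varphi_0H^{k-1}(I-H)\|$ are nonincreasing in $k$, so $n\|\varphi_0H^{n-1}(I-H)\|\le\Gamma$. $\square$

Given $M\ge1$ and a finite sequence $u=(u_0,u_1,\dots)$ in $X$, let $[u]$ be the least $c$ such that
$$\|u_n\|\le c,\qquad\|u_n-u_m\|\le c\sqrt{M(n-m)/n}\quad(0\le m<n).$$

**Lemma 1.3.** *Let $\|H\|\le1$, $B=I-H$, $M\ge1$, and $n\|H^{n-1}B\|\le M$ for all $n\ge1$. Given $u_0,\dots,u_{N-1}$, define $y_0=0$ and $y_{n+1}=Hy_n+Bu_n$. Then*
$$\max_n\|y_n\|\le31M[u],\qquad[y]\le140M[u].$$
*Also, $[(H^nz)_{0\le n\le N}]\le3\|z\|$ for every $z\in X$.*

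*Proof.* Since $I-H^h=B\sum_{i<h}H^i$,
$$\|H^j(I-H^h)\|\le\min\Big\{2,\frac{Mh}{j+1}\Big\}.\tag{1.8}$$
Writing $H^j=H^{\lfloor j/2\rfloor}H^{\lceil j/2\rceil}$, we deduce
$$\|H^j(I-H^h)(I-H^d)\|\le4\min\Big\{1,\frac{Mh}{j+1}\Big\}\min\Big\{1,\frac{Md}{j+1}\Big\}.\tag{1.9}$$
For the last assertion, let $m<n$ and $s=M(n-m)/n$. If $m\ge n/2$, then (1.8) gives $\|H^n-H^m\|\le2\min\{1,s\}\le2\sqrt s$. Otherwise $s>1/2$ and $\|H^n-H^m\|\le2\le3\sqrt s$.

Now assume $[u]\le1$ and fix $1\le n\le N$. Put $v_j=u_{n-1-j}$ and $J=\lceil n/2\rceil$. Then
$$y_n=(I-H^J)v_0+S+T,\qquad S=\sum_{j<J}H^jB(v_j-v_0),\qquad T=\sum_{J\le j<n}H^jBv_j.$$
Let $d(j)$ be the largest power of two dividing $j$. Starting from $i\ge1$, repeated application of $j\mapsto j-d(j)$ leads to $0$, and it visits $j\ge1$ exactly when $j\le i<j+d(j)$. Telescoping $v_i-v_0$ along this chain gives
$$S=\sum_{j=1}^{J-1}H^j\big(I-H^{\min\{d(j),J-j\}}\big)(v_j-v_{j-d(j)}).\tag{1.10}$$
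Here $\|v_j-v_{j-d(j)}\|\le\sqrt{2Md(j)/n}$, because $n-1-j+d(j)\ge n/2$.

For $b>0$ let
$$\Sigma(b)=\sum_{j\ge1}\sqrt{d(j)}\,\min\{1,Md(j)/j\}\min\{1,b/j\}.$$
Write $j=2^ik$ with $k$ odd. Summing two geometric series gives
$$\sum_{i\ge0}2^{i/2}\min\{1,b/(2^ik)\}\le\frac{2\sqrt{b/k}}{1-2^{-1/2}}\le7\sqrt{b/k}.$$
Furthermore,
$$\sum_{k\text{ odd}}k^{-1/2}\min\{1,M/k\}\le1+\frac12\int_1^\infty t^{-1/2}\min\{1,M/t\}\,dt=2\sqrt M.$$
Hence $\Sigma(b)\le14\sqrt{Mb}$. For $h\ge1$ put $\delta=\sqrt{Mh/n}$. From (1.8)–(1.10),
$$\|S\|\le2\sqrt{2M/n}\,\Sigma(n/2)\le28M,\qquad\|(I-H^h)S\|\le4\sqrt{2M/n}\,\Sigma(Mh)\le80M\delta.$$
The sum $T$ has at most $n/2$ terms, all with $j\ge n/2$. Using (1.8), (1.9) and $\min\{1,t\}\le\sqrt t$, we get
$$\|T\|\le M,\qquad\|(I-H^h)T\|\le6M\delta,\qquad\|(I-H^h)H^Jv_0\|\le2\delta.$$
Therefore
$$\|y_n\|\le31M,\qquad\|(I-H^h)(y_n-u_{n-1})\|\le88M\delta.$$

If $n+h\le N$, then
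$$\begin{aligned}y_{n+h}-y_n={}&(H^h-I)(y_n-u_{n-1})+(I-H^h)(u_{n+h-1}-u_{n-1})\\&+\sum_{j<h}H^jB(u_{n+h-1-j}-u_{n+h-1}).\end{aligned}$$
The second term has norm at most $2\delta$. The third has norm at most $\sum_{j<h}\frac M{j+1}\sqrt{Mj/n}\le2M\delta$. For $h\le n$ this gives
$$\|y_{n+h}-y_n\|\le92M\delta\le140M\sqrt{Mh/(n+h)}.$$
For $h>n\ge0$, the last bound follows from $\|y_{n+h}-y_n\|\le62M$. $\square$

**Lemma 1.4.** *For $f_1,\dots,f_J\in X^*$ of norm at most one, there is a seminorm $p$ with $\frac23\max_j|f_j(x)|\le p(x)\le\|x\|$ that is $C^1$ on $\{p>0\}$, with $\|p'\|\le1$ there.*

*Proof.* Take $p=(J^{-1}\sum_jf_j^{2J})^{1/(2J)}$ and note that $J^{-1/(2J)}\ge2^{-1/2}$. $\square$

**Lemma 1.5.** *Let $\|T\|\le1$, $Q=I-T$, $r>0$, $\|v\|\le r$ and $\|Qv\|\ge r/8$. Then $w(s)=\|e^{sQ}v\|$ satisfies*
$$w(s)\ge\frac r{16}\quad(s\ge0),\qquad\int_0^\infty\frac{ds}{w(s)}\le\frac{6144}r.$$

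*Proof.* For $s>0$, let $\pi_k=e^{-s}s^k/k!$. Then $e^{-sQ}=\sum\pi_kT^k$ and $Qe^{-sQ}=\sum\pi_k(1-k/s)T^k$. The Poisson law has mean and variance $s$, so
$$\|e^{-sQ}\|\le1,\qquad\|Qe^{-sQ}\|\le s^{-1/2}.$$
With $b_k=\|Q^kv\|$, it follows that
$$w(s)\ge b_0\ge b_1/2\ge r/16,\qquad w(s)\ge s^{1/2}b_1,\qquad w(s)\ge(s/3)^{3/2}b_3.$$
Taylor's formula for $e^{-sQ}Q^{k-1}v$ gives $sb_k\le2b_{k-1}+s^2b_{k+1}/2$ for all $s>0$. This yields the Kallman–Rota inequality $b_k^2\le4b_{k-1}b_{k+1}$ [9]. As $b_1/b_0\ge1/8$, we obtain $b_2/b_1\ge1/32$ and $b_3/b_2\ge1/128$, so $b_3\ge2^{-15}r$. Thus
$$r\int_0^\infty\frac{ds}{w(s)}\le\int_0^{2^{16}}8s^{-1/2}\,ds+\int_{2^{16}}^\infty2^{18}s^{-3/2}\,ds=6144.\qquad\square$$

## 2. Local convergence of (INLM)

Our first theorem requires no continuity of the approximate derivative.

**Theorem 2.1.** *Assume (1.3). Let $\mathcal H$ be stable, and let $0<r\le R\le\bar r$ satisfy*
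$$\Phi(r,E(R))\le R.\tag{2.1}$$
*Suppose that $A_n$ is invertible and $H_n\in\mathcal H$ whenever $x_n\in U(x^*,R)$. Then (INLM) converges on $U(x^*,r)$. For $x_0\ne x^*$ in this ball, put $\sigma=\rho(x_0)/r$ and $q=\Gamma E(\sigma R)/(\sigma R)$. Then $q<1$, $\rho(x_n)\le\sigma R$, and*
$$\rho(x_{n+1})\le\|H_n\|\rho(x_n)+\|I-H_n\|E(\rho(x_n)),\tag{2.2}$$
$$\rho(x_n)\le\sigma R\,(\theta_m+q)^{\lfloor n/m\rfloor}\qquad(n\ge0,\ m\ge1).\tag{2.3}$$

*Proof.* Put $e_n=x_n-F'(x_n)^{-1}F(x_n)$. By (1.2) and Lemma 1.1,
$$x_{n+1}=H_nx_n+(I-H_n)e_n,\qquad\|e_n\|\le E(\|x_n\|),$$
which gives (2.2). For $\|\varphi_0\|\le1$ and $m\le n$, the path $\varphi_k=\varphi_{k-1}H_{n-k}$ satisfies
$$\varphi_0(x_n)=\varphi_m(x_{n-m})+\sum_{k=1}^m(\varphi_{k-1}-\varphi_k)(e_{n-k}).\tag{2.4}$$
Suppose that $\|x_k\|\le\sigma R$ for $k<n$. Taking $m=n$ and using that $E(t)/t$ is strictly increasing, we find
$$\|x_n\|\le\Phi(\sigma r,E(\sigma R))\le\sigma\Phi(r,E(R))\le\sigma R.$$
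By induction this holds for all $n$. Also $q<\Gamma E(R)/R\le1$ by (2.1).

Let $s_j=\sup_{n\ge jm}\|x_n\|$. By (2.4),
$$s_{j+1}\le\theta_ms_j+\Gamma E(s_j)\le(\theta_m+q)s_j.$$
This proves (2.3). Convergence follows because $\theta_m+q<1$ for large $m$. $\square$

**Remark 2.2.** By Lemma 1.2, (1.5) implies (2.1) with $R=r$. In that case (2.2) and Lemma 1.1 give
$$\rho(x_{n+1})\le a_1\frac{E(\rho(x_0))}{\rho(x_0)^2}\rho(x_n)^2+a_2\rho(x_n).$$
Thus Theorem 2.1 contains Theorems 2.1 and 2.2 of [1], and it also allows $\|H_n\|\ge1$.

Residuals can be included. Suppose that $A_n(x_{n+1}-x_n)=-F(x_n)+z_n$, where $\|F'(x_n)^{-1}z_n\|\le\vartheta\|F'(x_n)^{-1}F(x_n)\|$. The same proof applies with $e_n+F'(x_n)^{-1}z_n$ in place of $e_n$ and $(1+\vartheta)E(t)+\vartheta t$ in place of $E(t)$. Lemma 1.2 then recovers the radius in [5, Theorem 4].

Next we let the $A_n$ stay close to one operator.

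**Theorem 2.3.** *Assume (1.3). Let $A_*$ be invertible, let $H=I-A_*^{-1}F'(x^*)$ be stable, and put $M=M(H)$, $K=\sup_{n\ge0}\|H^n\|$. Let $0<R\le\bar r$. Suppose that $\|F'(x^*)^{-1}(A_n-A_*)\|\le\kappa$ whenever $x_n\in U(x^*,R)$, and that*
$$q:=200KM(\omega(R)+2\kappa)\le\tfrac23.\tag{2.5}$$
*Then (INLM) converges on $U(x^*,R/(2K))$, and*
$$\|x_n-x^*-H^n(x_0-x^*)\|\le Kq\,\rho(x_0).\tag{2.6}$$
*For every $m$ with $\|H^m\|+q<1$,*
$$\rho(x_n)\le2K(\|H^m\|+q)^{\lfloor n/m\rfloor}\rho(x_0).\tag{2.7}$$

*Proof.* Use the equivalent norm $|x|=\sup_{k\ge0}\|H^kx\|$, for which $\|x\|\le|x|\le K\|x\|$ and $|H|\le1$. Every operator satisfies $|T|\le K\|T\|$, and $|T|\le\|T\|$ if $T$ commutes with $H$. Hence Lemma 1.3 applies in this norm with the same $M$. We form $[\,\cdot\,]$ with this norm.

Put $B=I-H=A_*^{-1}$, $D_n=A_n-A_*$ and $G(x)=F(x)-x$. Let $|x_0|<R/2$, and suppose that $x_0,\dots,x_{N-1}\in U(0,R)$. For $n<N$ we have $\|BD_n\|\le M\kappa<1$, so $A_n=A_*(I+BD_n)$ is invertible. Equation (1.2) becomes
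$$x_{n+1}=Hx_n+Bu_n,\qquad u_n=-G(x_n)-D_n(x_{n+1}-x_n).$$

Write $x=(x_0,\dots,x_N)$. By (1.3), $G$ is $K\omega(R)$-Lipschitz on $U(0,R)$ in the new norm, and $G(0)=0$. Hence $[(G(x_n))_{n<N}]\le K\omega(R)[x]$. Moreover,
$$|D_n(x_{n+1}-x_n)|\le K\kappa[x]\min\{2,\sqrt{M/(n+1)}\}.$$
For $0\le m<n$, both $1/(m+1)$ and $1/(n+1)$ are at most $(n-m)/n$. Consequently
$$[u]\le\varepsilon[x],\qquad\varepsilon:=K(\omega(R)+2\kappa)\le\frac1{300M}.$$
Lemma 1.3 gives $[x]\le3|x_0|+140M\varepsilon[x]$, so $[x]\le6|x_0|$. The same lemma then gives
$$|x_N-H^Nx_0|\le186M\varepsilon|x_0|\le q|x_0|.$$
In particular, $\|x_N\|\le|x_N|\le2|x_0|<R$. By induction these bounds hold for all $N$, and (2.6) follows.

If $\|H^m\|+q<1$, then $|x_m|\le(\|H^m\|+q)|x_0|<R/2$. We may therefore restart the argument at $x_m,x_{2m},\dots$, which proves (2.7). Such an $m$ exists because $H$ is stable. $\square$

We now show that $\Gamma$ and $M$ determine the optimal radii up to absolute factors when the iteration operators have norm at most one.

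**Theorem 2.4.** *For every stable set $\mathcal H$ of operators of norm at most one,*
$$\tfrac18\,\tau(\Gamma)\le r_1(\mathcal H)\le60\,\tau(\Gamma).$$

*Proof.* Put $\tau=\tau(\Gamma)$ and $R=\tau/4$, so that $\omega(R)\le1/(4\Gamma)\le1/4$. By convexity,
$$\int_0^RL_0(u)(2R-u)\,du=R\omega(R)+\int_0^R\omega\le\tfrac32R\omega(R).$$
Thus $E(R)\le R/(2\Gamma)$. Since $\Phi(s,t)\le s+\Gamma t$, condition (2.1) holds with $r=R/2$. This proves the lower bound.

For the upper bound we may assume $r:=60\tau<\bar r$. Let $\lambda=1/(\Gamma\tau)$. By (1.7), $\Gamma>60$.

*An escaping sequence.* Choose a path of length greater than $\Gamma-1$. A path starting at $\varphi$ has length at most $\Gamma\|\varphi\|$, so our path starts with norm greater than $1/2$. Cutting it after its last term of norm greater than $1/2$ removes length at most $2+\Gamma/2$. Reversing the remaining path, we obtain $\psi_0,\dots,\psi_n$ and $H_k\in\mathcal H$ with
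$$\psi_k=\psi_{k+1}H_k,\qquad\tfrac12<\|\psi_k\|\le1,\qquad\sum_{k<n}\gamma_k>\Gamma/3,$$
where $\gamma_k=\|\psi_{k+1}-\psi_k\|\le2$.

Choose $x_0$ with $\|x_0\|<r$ and $\psi_0(x_0)=r/2$. Given $x_k$, put $m_k=\psi_k(x_k)$, choose $e_k$ with
$$\|e_k\|\le\lambda m_k^2/7,\qquad(\psi_{k+1}-\psi_k)(e_k)=\gamma_k\lambda m_k^2/8,$$
and set
$$x_{k+1}=H_kx_k+(I-H_k)e_k.\tag{2.8}$$
Then $m_{k+1}=m_k+\gamma_k\lambda m_k^2/8$ and $\|x_k\|\ge m_k\ge r/2$.

If all the $x_k$ were in $U(0,\bar r)$, then (1.7) would give $\lambda m_k<1$. Hence $m_{k+1}\le\frac54m_k$ and $1/m_k-1/m_{k+1}\ge\gamma_k\lambda/10$. Summation would yield $2/r>\Gamma\lambda/30=2/r$, which is impossible.

Stop at the first point $x_N$ outside $U(0,\bar r)$. After deleting loops and renumbering, the points $x_0,\dots,x_{N-1}$ are distinct. They still satisfy (2.8), $\|x_k\|\ge r/2$, and $\|e_k\|\le\lambda\|x_k\|^2/7\le\|x_k\|/7$.

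*An equation producing this sequence.* For $k<N$, choose $f_k\in X^*$ with $\|f_k\|=1$ and $f_k(x_k)=\|x_k\|$. Put $c_k=e_k/f_k(x_k-e_k)$, so that $\|c_k\|\le\lambda\|x_k\|/6$. Let $p$ be given by Lemma 1.4, applied to the $f_k$ together with norming functionals of the differences $x_j-x_k$, $j<k<N$. Take a $C^1$ function $\chi:[0,\infty)\to[0,1]$ that equals $1$ near $0$, vanishes on $[1,\infty)$, and has $|\chi'|\le2$. Define
$$F(x)=x+\sum_{k<N}\chi\big(p(x-x_k)/\eta\big)f_k(x-x_k)\,c_k.$$

This map is $C^1$. For small $\eta>0$, the sets $\{p(x-x_k)\le\eta\}$ are disjoint, and on the $k$th set
$$|f_k(x-x_k)|\le\tfrac32\eta,\qquad\|x\|\ge\|x_k\|-\tfrac32\eta\ge\tfrac23\|x_k\|\ge\tau.$$
On that set, (1.7) gives
$$\|F'(x)-I\|\le4\|c_k\|\le\lambda\|x\|\le\omega(\|x\|)\qquad(\|x\|<\bar r).$$
Outside these sets $F(x)=x$. Thus $F(0)=0$, $F'(0)=I$, and (1.3) holds.

Finally, $F(x_k)=x_k$ and $F'(x_k)(x_k-e_k)=x_k$. Put $A(x)=F'(x)(I-H(x))^{-1}$, where $H(x_k)=H_k$ and $H(x)\in\mathcal H$ is arbitrary elsewhere. The inverses exist by stability. Then (INLM) reproduces (2.8) and leaves the domain. $\square$

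**Theorem 2.5.** *For every stable operator $H$ with $\|H\|\le1$,*
$$\tfrac1{1800}\,\tau(M)\le r_2(H)\le2^{18}\,\tau(M).$$
*The upper bound remains true if $A$ is required to be constant and $F$ is required to satisfy (1.4) with $L=L_0$.*

*Proof.* Put $\tau=\tau(M)$. For the lower bound, apply Theorem 2.3 with $K=1$, $R=\tau/900$ and $\kappa=\omega(R)\le1/(900M)$.

For the upper bound we may assume $r:=2^{18}\tau<\bar r$. Let $\lambda=1/(M\tau)$ and $B=I-H$. By (1.7), $M>1$. Since $n\|H^{n-1}B\|\to0$, there is $N$ with
$$\xi:=\|H^{N-1}B\|=M/N\le2.$$

*The initial point.* Let $h=\lceil1/(4\xi)\rceil$ and $Q=I-H^h$. Then $1/4\le h\xi\le9/4$ and $(h-1)\xi<1/4$. From $Q=hB-\sum_{j<h}(I-H^j)B$ and (1.9),
$$\|H^{N-1}Q\|\ge h\xi-2h(h-1)\xi^2>\tfrac18.$$
Choose $x_0$ with $\|x_0\|<r$ such that $v=H^{N-1}x_0$ satisfies $\|Qv\|\ge r/8$. With $w$ as in Lemma 1.5, and since $\|H\|\le1$,
$$\|H^ne^{sQ}x_0\|\ge w(s)\ge r/16\qquad(0\le n<N,\ s\ge0).\tag{2.9}$$
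The set $Z=\{H^ne^{sQ}x_0:0\le n<N,\ 0\le s\le N\}$ is compact. Norming functionals $f_j$ of a finite $(r/128)$-net in $Z$ satisfy $\max_j|f_j(z)|\ge\frac34\|z\|$ on $Z$. Lemma 1.4 therefore gives a seminorm $p$ with $p(z)\ge\|z\|/2$ on $Z$.

*The equation.* Put $W=h^{-1}\sum_{j<h}H^j$, so that $\|W\|\le1$ and $BW=Q/h$. Let $g(t)=0$ for $t\le\tau$ and $g(t)=\lambda(t-\tau)^2/(5t)$ for $t>\tau$. Define
$$\Theta(t)=I-HW\int_0^{g(t)}e^{aQ/h}\,da,\qquad F(x)=\Theta(p(x))x,\qquad A(x)=B^{-1}.$$
Then $F$ is $C^1$, $F(x)=x$ near $0$, and (1.6) holds.

For $\tau<t\le\bar r$, the functions $g'$ and $(tg')'$ are nonnegative. By direct computation and (1.7),
$$g\le\tfrac15,\qquad g'+(tg')'=\tfrac25\lambda,\qquad t(g')^2\le\tfrac1{25}\lambda.$$
Since $\Theta'=-g'HWe^{gQ/h}$, $\|Q/h\|\le2$ and $e^{2/5}<3/2$,
$$\|\Theta'\|+\|(t\Theta')'\|\le\tfrac32\big(\tfrac25+\tfrac2{25}\big)\lambda<\lambda.$$
If $p(x)>0$, then
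$$F'(\theta x)z=\Theta(\theta p(x))z+\theta\,(p'(x)z)\,\Theta'(\theta p(x))x.$$
Thus $\theta\mapsto F'(\theta x)$ is continuous and piecewise $C^1$. Its derivative vanishes when $\theta p(x)<\tau$. When $\theta p(x)>\tau$, the derivative has norm at most $\lambda\|x\|\le L_0(\theta\|x\|)\|x\|$. If $p(x)=0$, then $F'(\theta x)=I$. Integration proves (1.4) with $L=L_0$, and hence (1.3).

*The iterates.* The identity $BW=Q/h$ gives
$$x-BF(x)=He^{g(p(x))Q/h}x.$$
Suppose that $x_0,\dots,x_{N-1}\in U(0,\bar r)$. Then $x_n=H^ne^{s_nQ}x_0$, where
$$s_0=0,\qquad s_{n+1}-s_n=g(p(x_n))/h\le\tfrac15.$$
For $n<N$ we have $x_n\in Z$, so (2.9) gives $p(x_n)\ge w(s_n)/2\ge12\tau$. Since $g(t)\ge\lambda t/6$ for $t\ge12\tau$,
$$s_{n+1}-s_n\ge\frac{\lambda w(s_n)}{12h}.$$
On $[s_n,s_{n+1}]$ we have $w(s)\le e^{2/5}w(s_n)\le\frac32w(s_n)$. Lemma 1.5 now yields
$$\frac{6144}r\ge\int_0^{s_N}\frac{ds}{w(s)}\ge\frac{N\lambda}{18h}=\frac1{18h\xi\tau}\ge\frac2{81\tau}.$$
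Hence $r\le248832\,\tau<2^{18}\tau$, a contradiction. The iterates therefore leave the domain. $\square$

**Remark 2.6.** The numerical constants in Theorems 2.3–2.5 have not been optimized, and for moderate $\Gamma$ Theorem 2.1 gives a larger ball than Theorem 2.3. The upper bound in Theorem 2.4 concerns the class defined by (1.3). We do not claim it under the additional condition (1.4).

## 3. Special cases and applications

Let $L_0$ and $L$ be constants, and put $\bar L=\min\{L,3L_0\}$. Then
$$E(t)=\frac{\bar Lt^2}{2(1-L_0t)},\qquad\tau(\gamma)=\min\Big\{\bar r,\frac1{\gamma L_0}\Big\}.$$
Condition (1.5) gives the radius $\min\{\bar r,r_0\}$, where
$$r_0=\frac{2(1-a_2)}{\bar La_1+2L_0(1-a_2)}.\tag{3.1}$$

**Corollary 3.1.** *Let $X$ be a Hilbert space and $0\le a<1$.*

*(i) If every $H_n$ is self-adjoint with $0\le H_n\le aI$, then (INLM) converges on the ball of radius $\min\{\bar r,\,2/(b\bar L+2L_0)\}$, where $b=\sqrt{(1+a)/(1-a)}$.*

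*(ii) If (1.6) holds with $H$ self-adjoint and $0\le H\le aI$, then (INLM) converges on $U(x^*,\bar r/1800)$, whatever the value of $a$.*

*Proof.* (i) Let $\mathcal H$ be the set of self-adjoint $T$ with $0\le T\le aI$. For $\|z\|=1$ and $t=\|Tz\|\le a$, the inequality $T^2\le T$ gives $\|z-Tz\|\le\sqrt{1-t^2}\le b(1-t)$. By homogeneity and telescoping, every path has $\ell\le b(1-\|\varphi_n\|)$. Thus $\Phi(s,t)\le\max\{s,bt\}$, and Theorem 2.1 applies with $R=r$.

(ii) Since $nt^{n-1}(1-t)\le1-t^n\le1$ on $[0,1]$, we have $M=1$. Apply Theorem 2.5. $\square$

**Example 3.2.** Let $X=Y$ be a Hilbert space, and let $F'(x^*)$ be self-adjoint with least and greatest spectral values $0<\alpha\le\beta$. The regularized Newton method $A(x)=F'(x)+\mu I$, $\mu\ge0$, satisfies (1.6) automatically, with $H=\mu(F'(x^*)+\mu I)^{-1}$. It therefore converges on $U(x^*,\bar r/1800)$ for every $\mu$.

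On the other hand, (1.5) at $x=x^*$ forces $1-a_2\le\alpha/(\mu+\alpha)$ and $a_1\ge\beta/(\mu+\beta)$. For $\mu\ge\beta$ this gives $r_0\le4\alpha/(\bar L\beta)$. The new radius is free of the condition number $\beta/\alpha$.

In a general Banach space, halving the steps gives a square-root dependence on $1-\|H\|$.

**Corollary 3.3.** *Assume (1.6) with $\|H\|\le a<1$. Then $x_{n+1}=x_n-\frac12A(x_n)^{-1}F(x_n)$ converges on the ball of radius $\min\{\bar r/2,\ \sqrt{1-a^2}/(3000L_0)\}$.*

*Proof.* The iteration operator at $x^*$ is $D=(I+H)/2$. We use a binomial estimate familiar for averaged maps (cf. [2]). We have
$$nD^{n-1}(I-D)=2^{-n}\sum_k\binom nk(n-2k)H^k.$$
By the Cauchy–Schwarz inequality, the squared norm of this operator is at most $n((1+a^2)/2)^n\le1/(1-a^2)$. Apply Theorem 2.3 with $K=1$, $M\le(1-a^2)^{-1/2}$ and $\kappa=2L_0R$. $\square$

**Example 3.4.** The quantities $a_1/(1-a_2)$, $\Gamma$ and $M$ can have three different orders. On $X=L^1(0,a)$, $0<a<1$, let $(Hx)(t)=tx(t)$. Then $\|I-H\|/(1-\|H\|)=1/(1-a)$ and $M=1$, while
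$$\Gamma(\{H\})=\sum_{k\ge0}\max_{0\le t\le a}t^k(1-t).$$
The terms with $k+1\le1/(1-a)$ lie between $1/(e(k+1))$ and $1/(k+1)$, and the others sum to at most $1$. Hence, for fixed $L_0$ and $\bar r$ and as $a\to1$,
$$r_0\asymp1-a,\qquad r_1(\{H\})\asymp\frac1{\log(1/(1-a))},\qquad r_2(H)\asymp1.$$

We close with Galligani's Newton-arithmetic mean method (NAM) [6]. Given two splittings $F'(x)=P_i(x)-N_i(x)$ with invertible $P_i(x)$, put
$$H(x)=\tfrac12\big(P_1(x)^{-1}N_1(x)+P_2(x)^{-1}N_2(x)\big).$$
With $j_n\ge1$ inner steps, (NAM) takes the form (see [1, (3.14)])
$$x_{n+1}=x_n-(I-H(x_n)^{j_n})F'(x_n)^{-1}F(x_n).$$

**Theorem 3.5.** *Suppose that all $H(x)$ belong to a stable set $\mathcal H$, and that $0<r\le R\le\bar r$ satisfy (2.1). Then (NAM) converges on $U(x^*,r)$ for every sequence $(j_n)$. In particular, if $\|I-H(x)\|\le a_1$ and $\|H(x)\|\le a_2<1$, it converges on the ball of radius $\min\{\bar r,r_0\}$.*

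*Proof.* Here $H_n=H(x_n)^{j_n}$. The set of positive powers of elements of $\mathcal H$ is stable. Each of its paths is a subsequence of an $\mathcal H$-path with the same endpoints. By the triangle inequality, it has the same function $\Phi$. Apply Theorem 2.1 and Lemma 1.2. $\square$

**Remark 3.6.** The argument for (NAM) in [1] bounds $\|I-H(x)^j\|$ by $a_1/(1-a_2)$, and Corollary 3.5 there has $(1-a_2)^2$ where (3.1) has $1-a_2$. Theorem 3.5 avoids this loss.
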